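\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\Srm}{\mathrm{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Joint}{\mathrm{Joint}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Phase transition in the estimation of the entropic 2-Wasserstein distance between probability measures on Hilbert space}
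\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how well the entropic $2$-Wasserstein distance between two probability measures on an infinite-dimensional Hilbert space can be estimated from $n$ samples. The rate $n^{-1/2}$ is known to hold at every regularization level $\ep>0$ for sub-Gaussian measures on $\R^d$, and in any dimension for measures with bounded support. We show that it can fail when the dimension and the support are both unbounded, and we find what replaces it. We first bound the bias of the plug-in estimator by the tail functional $\E\log(1+e^{2\|X-\E X\|^2/\ep}/n)$. Under any prescribed tail bound with finite fourth moment, this functional plus $n^{-1/2}$ is the exact order of the worst-case error. We then prove lower bounds for all estimators. For tails $2e^{-r^2/\sigma^2}$, the minimax rate is $n^{-1/2}$ if $\ep\geq\sigma^2$, and is $n^{-\ep/(2\sigma^2)}$, up to a logarithmic factor, if $\ep<\sigma^2$. The same holds for the Sinkhorn divergence. The central limit theorem holds throughout a tail class if and only if the tail is $o(e^{-r^2/\ep})$. In contrast, Gaussian measures satisfy the central limit theorem for every $\ep>0$.
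\end{abstract}

\section{Introduction}

This work concerns the statistical behavior of entropic optimal transport with quadratic cost on a Hilbert space. Entropic regularization was brought into data analysis for computational reasons \cite{Cuturi}. A second reason for its use is that the regularized cost can be estimated at the rate $n^{-1/2}$ \cite{Genevay,MNW}, whereas the rate for the exact Wasserstein distance deteriorates with the dimension. This is often summarized by saying that regularization removes the curse of dimensionality. Laws of random functions, and measures embedded in a reproducing kernel Hilbert space (RKHS), are the natural test of that statement.

{\bf Infinite-dimensional setting}. Minh \cite{Minh1} solved the entropic transport problem in closed form for Gaussian measures on a Hilbert space. Remark 1 of that paper names three obstacles to a general theory: infinite dimension, unbounded cost, and unbounded support. In \cite{Minh2}, the closed forms were used to obtain a dimension-independent $n^{-1/2}$ rate for the Sinkhorn divergence between fitted Gaussian measures. For non-Gaussian data this procedure estimates a function of the means and covariances, not the transport cost. For general measures, the $n^{-1/2}$ bounds known to us assume either a bounded cost or some form of finite dimensionality (Section \ref{sec:background}). Here we treat the three obstacles together. The answer turns out to differ from both the Gaussian and the finite-dimensional ones.

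{\bf Contributions of this work}.
\begin{enumerate}
\item We prove a dimension-free bound on the bias of the plug-in estimator for all measures with finite second moments. It gives the exact order of the worst-case error for every tail class with finite fourth moment.
\item We prove lower bounds for all estimators. For sub-Gaussian measures, the parametric rate is attainable if and only if $\ep\geq\sigma^2$, and below this threshold we find the optimal exponent. For stretched exponential and polynomial tails we find the minimax rate up to constants.
\item We find the necessary and sufficient tail condition for the central limit theorem. Using the optimal plan of \cite{Minh1}, we show that Gaussian measures need no such condition.
\item As $\ep\to0$, we show that consistent estimation on a ball of radius $R$ sets in at $\log n=(2+o(1))R^2/\ep$.
\end{enumerate}

\begin{remark}
For sub-Gaussian tails with $\ep<\sigma^2$, our upper and lower minimax bounds differ by the factor $(\log n)^{\ep/(2\sigma^2)}$. We do not close this gap. It affects neither the exponent nor the threshold.
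\end{remark}

\section{Background and finite-dimensional results}
\label{sec:background}

Let $\H$ be a real separable Hilbert space and $\Pcal_2(\H)$ the set of Borel probability measures on $\H$ with finite second moment. Write $\Joint(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$. For $\ep>0$, the entropic $2$-Wasserstein distance and the Sinkhorn divergence \cite{Feydy} are
\begin{align*}
\OT^\ep(\mu,\nu)&=\min_{\gamma\in\Joint(\mu,\nu)}\Big\{\int\|x-y\|^2d\gamma+\ep\,\KL(\gamma\|\mu\otimes\nu)\Big\},\\
\Srm^\ep(\mu,\nu)&=\OT^\ep(\mu,\nu)-\tfrac12\OT^\ep(\mu,\mu)-\tfrac12\OT^\ep(\nu,\nu).
\end{align*}
We use the following standard result, valid for any nonnegative cost in $L^1(\mu\otimes\nu)$ \cite[Section 4]{Nutz}. The minimizer $\pi$ is unique, and there are potentials $f\in L^1(\mu)$, $g\in L^1(\nu)$ with
\begin{equation}
\label{eq:potentials}
p(x,y):=\frac{d\pi}{d(\mu\otimes\nu)}(x,y)=\exp\frac{f(x)+g(y)-\|x-y\|^2}{\ep},\qquad \OT^\ep(\mu,\nu)=\int f\,d\mu+\int g\,d\nu .
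\end{equation}
Let $\mu_n,\nu_n$ be the empirical measures of independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. We write $T=\OT^\ep(\mu,\nu)$ and call $T_n=\OT^\ep(\mu_n,\nu_n)$ the {\it plug-in estimator}.

{\bf Finite dimension}. On $\R^d$, the bound $\E|T_n-T|=O(n^{-1/2})$ holds for every $\ep>0$, with a constant depending on $d$. It was proved for bounded supports in \cite{Genevay} and for sub-Gaussian measures in \cite{MNW}. In the latter case $\sqrt n(T_n-T)$ has a centered Gaussian limit \cite{dBGLN}. The ambient dimension can be replaced by the intrinsic dimension of the simpler measure \cite{Stromme,GH}. Recent work treats one finitely supported and one sub-Gaussian marginal \cite{GM}, and minimax rates on $[0,1]^d$ jointly in $n$ and $\ep$ \cite{Minimax}.

{\bf Bounded support}. The result closest to ours is that of Rigollet and Stromme \cite{RS}. For measures on a ball of radius $R$, they obtain error $O(n^{-1/2})$ and bias $O(n^{-1})$, with constants that are independent of the dimension and exponential in $R^2/\ep$. Limit laws for general bounded costs are given in \cite{GSH}.

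\section{From finite to infinite-dimensional settings}

From now on $\dim(\H)=\infty$. All upper bounds apply to finite-dimensional spaces as well. For $\mu\in\Pcal_2(\H)$, let $m_\mu$ be its mean, $C_\mu$ its covariance operator, and $M_k(\mu)=\int\|x\|^kd\mu$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Constants implicit in $\lesssim$ and $\asymp$ may depend on $\ep$ and on the tail bound, but not on $n$. Three features distinguish the present setting.
\begin{enumerate}
\item Smoothness of the potentials no longer confines them to a small function class, so the empirical process method of \cite{Genevay,MNW} is not available.
\item The density $p$ is not bounded below, so the strong concavity of the dual problem used in \cite{RS} degenerates. We instead remove one observation at a time and repair the optimal plan explicitly.
\item A sphere of radius $r$ contains arbitrarily many orthogonal vectors. Matching an atom of mass $w$ on this sphere with itself saves $2r^2$ in cost and spends $\ep\log(1/w)$ in entropy, per unit of mass. Atoms as light as $e^{-2r^2/\ep}$ therefore influence $\OT^\ep$, while a sample resolves only masses of about $1/n$. This suggests that $n$ samples see the transport problem up to the radius $(\frac\ep2\log n)^{1/2}$ and no further. The results below make this precise.
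\end{enumerate}

\section{Main Results}

For a random variable $\xi\geq0$, define
\[
\Lambda_n(\xi)=\E\log\Big(1+\frac{e^{2\xi^2/\ep}}{n}\Big).
\]
For $X\sim\mu$, put $\Lambda_n(\mu)=\Lambda_n(\|X-m_\mu\|)$. This is finite and tends to zero for every $\mu\in\Pcal_2(\H)$.

\begin{theorem}[\textbf{Dimension-free bias and variance}]
\label{thm:bias}
Let $\mu,\nu\in\Pcal_2(\H)$ and $V=\max\{\Tr(C_\mu),\Tr(C_\nu)\}$. For all $\ep>0$ and $n\geq1$,
\begin{align}
0\leq\E T_n-T&\leq C\ep\,e^{20V/\ep}\,[\Lambda_n(\mu)+\Lambda_n(\nu)],\label{eq:bias}\\
\Var(T_n)&\leq C\,[M_4(\mu)+M_4(\nu)]/n.\label{eq:var}
\end{align}
\end{theorem}

In particular, the bias is $O(1/n)$ as soon as $e^{2\|x-m\|^2/\ep}$ is integrable under both measures, $m$ being the respective mean.

{\bf Tail classes}. Let $\Pcal(\xi)$ be the set of centered $\mu\in\Pcal_2(\H)$ such that $\mu(\|x\|>r)\leq\bP(\xi>r)$ for all $r\geq0$. Centering is harmless, since the means contribute only the term $\|m_\mu-m_\nu\|^2$ to $\OT^\ep$. The worst-case error of the plug-in estimator and the minimax risk are
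\[
\Ecal_n(\xi)=\sup_{\mu,\nu\in\Pcal(\xi)}\E|T_n-T|,\qquad
\Rcal_n(\xi)=\inf_{\widehat T}\sup_{\mu,\nu\in\Pcal(\xi)}\E|\widehat T-T|,
\]
where the infimum is over all measurable functions of the two samples. Let $\Rcal^{\Srm}_n(\xi)$ be the minimax risk for $\Srm^\ep(\mu,\nu)$.

\begin{theorem}[\textbf{Exact error of the plug-in estimator}]
\label{thm:plugin}
Let $0<\E\xi^4<\infty$ and $\ep>0$. Then, for $n\geq2$,
\[
\Ecal_n(\xi)\asymp n^{-1/2}+\Lambda_n(\xi).
\]
\end{theorem}

\begin{theorem}[\textbf{Minimax bounds}]
\label{thm:minimax}
Let $0<\E\xi^4<\infty$. For all $\ep>0$ and $n\geq2$,
\begin{equation}
\label{eq:minimax}
\Rcal_n(\xi)\geq c\,\E\Big(\xi^2-\frac\ep2\log(Cn\log n)\Big)_+-C\Big(\frac{\E\xi^4}{n}\Big)^{1/2}.
\end{equation}
Furthermore, for fixed $\ep>0$,
\begin{equation}
\label{eq:sandwich}
n^{-1/2}+\E\Big(\xi^2-\frac\ep2\log(Cn\log n)\Big)_+\lesssim\Rcal_n(\xi)\lesssim n^{-1/2}+\Lambda_n(\xi).
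\end{equation}
Both statements also hold for $\Rcal^{\Srm}_n(\xi)$.
\end{theorem}

\begin{corollary}[\textbf{Phase transition}]
\label{cor:phase}
Fix $\ep>0$. The following hold for $\Rcal_n(\xi)$ and likewise for $\Rcal_n^{\Srm}(\xi)$.
\begin{enumerate}
\item Let $\bP(\xi>r)=\min\{1,2e^{-r^2/\sigma^2}\}$. If $\ep\geq\sigma^2$, then $\Rcal_n(\xi)\asymp\Ecal_n(\xi)\asymp n^{-1/2}$. If $\ep<\sigma^2$, then
\[
(n\log n)^{-\ep/(2\sigma^2)}\lesssim\Rcal_n(\xi)\lesssim\Ecal_n(\xi)\asymp n^{-\ep/(2\sigma^2)}.
\]
\item Let $\bP(\xi>r)=e^{-r^\eta}$ with $0<\eta<2$. Then
\[
\Rcal_n(\xi)\asymp\Ecal_n(\xi)\asymp(\log n)^{1-\eta/2}\exp\big(-(\tfrac\ep2\log n)^{\eta/2}\big).
\]
\item Let $\bP(\xi>r)=\min\{1,r^{-\kappa}\}$ with $\kappa>4$. Then $\Rcal_n(\xi)\asymp\Ecal_n(\xi)\asymp(\log n)^{1-\kappa/2}$.
\end{enumerate}
\end{corollary}

{\bf Finite-dimensional case}. The proof of \eqref{eq:minimax} uses at most $Cn\log n$ dimensions. Thus, for tails $2e^{-r^2/\sigma^2}$, the $n^{-1/2}$ bound of \cite{MNW} holds with a constant independent of $d$ if $\ep\geq\sigma^2$. If $\ep<\sigma^2$, no estimator satisfies such a bound.

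{\bf Central limit theorem}. We say that the pair $(\mu,\nu)$ {\it satisfies the CLT} if the potentials in \eqref{eq:potentials} are square integrable and
\[
\sqrt n\,(T_n-T)\ \Longrightarrow\ \Ncal\big(0,\Var_\mu(f)+\Var_\nu(g)\big).
\]

\begin{theorem}[\textbf{Sharp tail condition for the CLT}]
\label{thm:clt}
Fix $\ep>0$.
\begin{enumerate}
\item If $\mu(\|x-m_\mu\|>r)$ and $\nu(\|y-m_\nu\|>r)$ are both $o(e^{-r^2/\ep})$ as $r\to\infty$, then $(\mu,\nu)$ satisfies the CLT.
\item If $\bP(\xi>r)$ is not $o(e^{-r^2/\ep})$, then there is $\mu=\nu\in\Pcal(\xi)$, with all moments finite, for which $\sqrt n(T_n-T)$ does not converge in law to any distribution with mean zero.
\end{enumerate}
\end{theorem}

A Gaussian measure $\Ncal(m,C_0)$ violates this tail condition when $\ep<2\|C_0\|$. Nevertheless, Gaussian measures undergo no transition.

\begin{theorem}[\textbf{CLT for Gaussian measures on Hilbert space}]
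\label{thm:gauss}
Let $\mu=\Ncal(m_0,C_0)$ and $\nu=\Ncal(m_1,C_1)$, singular or not. Then $(\mu,\nu)$ satisfies the CLT for every $\ep>0$. The limiting variance is
\[
2\Tr\big[((I-L_{01})C_0)^2\big]+2\Tr\big[((I-L_{10})C_1)^2\big]+4\la m_0-m_1,(C_0+C_1)(m_0-m_1)\ra,
\]
where $L_{ij}=\frac4\ep C_j^{1/2}\big[I+(I+\frac{16}{\ep^2}C_j^{1/2}C_iC_j^{1/2})^{1/2}\big]^{-1}C_j^{1/2}$.
\end{theorem}

{\bf Limiting case}. The constant in \eqref{eq:bias} grows as $\ep\to0$. The next bound has absolute constants and shows that the radius $(\frac\ep2\log n)^{1/2}$ governs this regime too.

\begin{theorem}[\textbf{Vanishing regularization}]
\label{thm:small}
For all $\mu,\nu\in\Pcal_2(\H)$, $\ep>0$, $R>0$ and $n\geq1$,
\begin{equation}
\label{eq:small}
\E T_n-T\leq C(\ep+R^2)\frac{e^{R^2/\ep}}{\sqrt n}+2\int(\|x\|^2-R^2)_+\,d(\mu+\nu).
\end{equation}
Let $0<\E\xi^4<\infty$, and let $\ep=\ep_n$ satisfy $\frac{\ep_n}2\log n\to\rho^2\in(0,\infty)$. Then
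\[
c\,\E(\xi^2-\rho^2)_+\leq\liminf_{n\to\infty}\Rcal_n(\xi)\leq\limsup_{n\to\infty}\Ecal_n(\xi)\leq4\,\E(\xi^2-\rho^2)_+.
\]
\end{theorem}

For $\xi\equiv R$, the plug-in estimator is therefore uniformly consistent if $\rho\geq R$, and no estimator is if $\rho<R$.

{\bf Stochastic processes and the RKHS setting}. Taking $\H=L^2$ covers processes with square integrable paths, and Theorem \ref{thm:gauss} covers all such Gaussian processes. Let $K$ be a measurable kernel with separable RKHS $\H_K$ and feature map $\Phi$. The cost $K(x,x)+K(y,y)-2K(x,y)$ equals $\|\Phi(x)-\Phi(y)\|^2_{\H_K}$. By Lemma \ref{lem:push} below, the upper bounds and the CLT apply to this cost, with the tail conditions imposed on $\Phi(X)$ and $\Phi(Y)$.

\section{Bias and variance of the plug-in estimator}

In this section we prove Theorem \ref{thm:bias}. The dilation $x\mapsto(2/\ep)^{1/2}x$ turns $\OT^\ep$ into $\frac\ep2\OT^2$. {\it In all proofs we therefore take $\ep=2$.} Then
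\begin{equation}
\label{eq:G}
\OT^2(\mu,\nu)=M_2(\mu)+M_2(\nu)-2G(\mu,\nu),\qquad
G(\mu,\nu)=\max_{\gamma\in\Joint(\mu,\nu)}\Big\{\int\la x,y\ra d\gamma-\KL(\gamma\|\mu\otimes\nu)\Big\}.
\end{equation}
The product coupling and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:Gbounds}
0\leq G(\mu,\nu)-\la m_\mu,m_\nu\ra\leq[\Tr(C_\mu)\Tr(C_\nu)]^{1/2}.
\end{equation}
Also $|G|\leq R^2$ for measures on the ball $\{\|x\|\leq R\}$. By \eqref{eq:potentials}, $p(x,y)=e^{\la x,y\ra-\varphi(x)-\psi(y)}$, where $f=\|\cdot\|^2-2\varphi$ and $g=\|\cdot\|^2-2\psi$. Moreover $G(\mu,\nu)=\int\varphi\,d\mu+\int\psi\,d\nu$.

Let $\mu',\nu'\in\Pcal_2(\H)$ integrate $\varphi,\psi$, respectively. Substituting $\la x,y\ra=\log p+\varphi+\psi$ in \eqref{eq:G} gives
\begin{equation}
\label{eq:D}
G(\mu',\nu')=\int\varphi\,d\mu'+\int\psi\,d\nu'-D_p(\mu',\nu'),\qquad D_p(\mu',\nu')=\inf_q\iint q\log\frac qp\,d\mu'd\nu',
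\end{equation}
where $q$ ranges over the densities of couplings of $\mu'$ and $\nu'$. With $D_n=D_p(\mu_n,\nu_n)$, we obtain
\begin{equation}
\label{eq:expansion}
T_n-T=\int f\,d(\mu_n-\mu)+\int g\,d(\nu_n-\nu)+2D_n.
\end{equation}
The bias is thus $2B_n$, where $B_n=B_n(\mu,\nu)=\E D_n=G(\mu,\nu)-\E G(\mu_n,\nu_n)$.

Write $\av$ for the average over the indicated indices. Let $P_{ij}=p(X_i,Y_j)$, with row averages $P_{i\cdot}$, column averages $P_{\cdot j}$ and overall average $P_{\cdot\cdot}$. By Lemma \ref{lem:push}, $D_n$ is the minimum of $\av_{ij}Q_{ij}\log(Q_{ij}/P_{ij})$ over nonnegative matrices $Q$ whose row and column averages all equal $1$. Jensen's inequality in each row gives
\begin{equation}
\label{eq:Dlower}
D_n\geq-\av_i\log P_{i\cdot}\geq1-P_{\cdot\cdot}.
\end{equation}
Since $\E P_{\cdot\cdot}=1$, it follows that $B_n\geq0$. Translating $\mu$ and $\nu$ separately does not change $(P_{ij})$. When studying $D_n$, we may therefore assume that both measures are centered.

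{\bf Repairing a marginal}. The first lemma corrects one marginal of a plan without disturbing the other. It routes the excess along paths $y\to z\to y'$, in the spirit of flow bounds for Markov chains \cite{DS}. The geometric mean of $p$ plays the role of the missing uniform lower bound.

\begin{lemma}
\label{lem:repair}
Let $\lambda,\nu$ be probability measures. Let $\log p$ be bounded, with $\int p(z,y)d\nu(y)=1$ for $\lambda$-almost every $z$. Put
\[
a(y)=1-\int p(z,y)d\lambda(z),\qquad b(y)=\exp\int\log p(z,y)\,d\lambda(z),\qquad\bar b=\int b\,d\nu.
\]
If $|a|\leq b\bar b/2$ $\nu$-almost everywhere, then
\[
D_p(\lambda,\nu)\leq2\int\frac{a^2}{b\bar b}\,d\nu .
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, $t(y,y')=\int p(z,y)p(z,y')d\lambda(z)\geq b(y)b(y')$. Define
\[
F(y,y')=\frac{a(y)b(y')-a(y')b(y)}{\bar b\;t(y,y')},\qquad h(z,y)=\int F(y,y')p(z,y')d\nu(y').
\]
The hypothesis gives $|F|\leq1$, so $|h|\leq1$ and $q=p(1+h)\geq0$. Since $F$ is antisymmetric, $\int p(z,y)h(z,y)d\nu(y)=0$. Since $\int a\,d\nu=0$,
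\[
\int p(z,y)h(z,y)d\lambda(z)=\int F(y,y')t(y,y')d\nu(y')=a(y).
\]
Thus $q$ is the density of a coupling of $\lambda$ and $\nu$. Using $(1+h)\log(1+h)\leq h+h^2$, then Jensen's inequality, then the lower bound on $t$, we get
\[
D_p(\lambda,\nu)\leq\iint ph^2\,d\lambda d\nu\leq\iint F^2t\,d\nu d\nu
\leq\iint\frac{[a(y)b(y')-a(y')b(y)]^2}{\bar b^2\,b(y)b(y')}\,d\nu d\nu=2\int\frac{a^2}{b\bar b}\,d\nu.\qedhere
\]
\end{proof}

The hypothesis of Lemma \ref{lem:repair} is too strong for comparing $\mu$ with $\mu_n$ directly. It does hold when a single point is removed from a large sample. For $R>0$ and $v\geq1$, call a probability measure $\lambda$ {\it regular} if
\[
\lambda(\|x\|\leq R)=1,\qquad M_2(\lambda)\leq v,\qquad R\|m_\lambda\|\leq v.
\]

\begin{proposition}[\textbf{Removing one observation}]
\label{prop:remove}
Let $\lambda=\frac1N\sum_{j=1}^N\delta_{x_j}$ and $\nu$ be regular, with $N-1\geq2e^{9v+R^2}$. Let $\lambda_i=\frac1{N-1}\sum_{j\neq i}\delta_{x_j}$. Then
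\[
G(\lambda,\nu)-\av_i\,G(\lambda_i,\nu)\leq\frac{2e^{9v}}{(N-1)^2}\int e^{\|x\|^2}d(\lambda+\nu).
\]
\end{proposition}
\begin{proof}
Let $\pi$ be the optimal plan for $(\lambda,\nu)$, let $p$ be its density, and put $p_j=p(x_j,\cdot)$. Then $\int p_jd\nu=1$, $\av_jp_j=1$, and $\log p$ is bounded. Since $\av_i\lambda_i=\lambda$, Eq.~\eqref{eq:D} shows that the left hand side equals $\av_iD_p(\lambda_i,\nu)$. Let $a_i,b_i,\bar b_i$ be the quantities of Lemma \ref{lem:repair} for $\lambda_i$.

Put $k_j=-\int\log p_j\,d\nu$, which is nonnegative by Jensen's inequality. By \eqref{eq:Gbounds}, $\av_jk_j=G(\lambda,\nu)-\la m_\lambda,m_\nu\ra\leq v$. Hence $\bar k_i=\frac1{N-1}\sum_{j\neq i}k_j\leq2v$, and $\bar b_i\geq e^{-\bar k_i}\geq e^{-2v}$. In the following combination the potentials cancel:
\[
\log p_j(y)-\log b_i(y)+k_j-\bar k_i=\la x_j-m_{\lambda_i},\,y-m_\nu\ra.
\]
We have $R\|m_{\lambda_i}\|\leq2v+R^2/(N-1)\leq3v$ and $\|m_{\lambda_i}\|\leq R$. The right hand side is thus at most $\la x_j,y\ra+5v$. Consequently, for all $i,j$,
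\begin{equation}
\label{eq:key}
\frac{p_j(y)}{b_i(y)\bar b_i}\leq e^{9v}e^{\la x_j,y\ra}.
\end{equation}
From $\av_jp_j=1$ we get $a_i=(p_i-1)/(N-1)$, together with
\[
|p_i-1|\leq\max_jp_j,\qquad(p_i-1)^2\leq p_i^2+\av_jp_j^2.
\]
The first inequality, \eqref{eq:key} and the assumption on $N$ give $|a_i|\leq b_i\bar b_i/2$. Lemma \ref{lem:repair}, the second inequality and \eqref{eq:key} then give
\[
\av_iD_p(\lambda_i,\nu)\leq\frac{4e^{9v}}{(N-1)^2}\,\av_j\int p_j(y)e^{\la x_j,y\ra}d\nu(y)=\frac{4e^{9v}}{(N-1)^2}\int e^{\la x,y\ra}d\pi.
\]
Finally, $e^{\la x,y\ra}\leq\frac12(e^{\|x\|^2}+e^{\|y\|^2})$, and $\pi$ has marginals $\lambda$ and $\nu$.
\end{proof}

Points outside the ball are projected onto it rather than discarded. This costs only the excess of the squared norm over $R^2$.

\begin{lemma}
\label{lem:trunc}
Let $\bar\mu,\bar\nu$ be the images of $\mu,\nu$ under $\tau(x)=x\min\{1,R/\|x\|\}$. Then
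\[
B_n(\mu,\nu)\leq B_n(\bar\mu,\bar\nu)+\int(\|x\|^2-R^2)_+\,d(\mu+\nu).
\]
\end{lemma}
\begin{proof}
We have
\[
|\la x,y\ra-\la\tau x,\tau y\ra|\leq\|x\|\|y\|-\|\tau x\|\|\tau y\|\leq\tfrac12(\|x\|^2-R^2)_++\tfrac12(\|y\|^2-R^2)_+ .
\]
Indeed, $t(s-R)\leq\frac12(s^2-R^2)$ for $t\leq R\leq s$, and $st\leq\frac12(s^2+t^2)$ covers the case $s,t\geq R$. By Lemma \ref{lem:push}, $|G(\mu,\nu)-G(\bar\mu,\bar\nu)|\leq\frac12\int(\|x\|^2-R^2)_+d(\mu+\nu)$. Apply this also to $(\mu_n,\nu_n)$ and take expectations.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bias}}]
Assume first that $\mu,\nu$ are centered, and put $v=V+2$. Note that $\Lambda_n\geq\log(1+1/n)\geq1/(2n)$. By \eqref{eq:Gbounds}, $B_n\leq V$, which proves \eqref{eq:bias} for $n\leq2e^{9v}$. For larger $n$, define $R>0$ by $n=2e^{9v+R^2}$, and let $\bar\mu,\bar\nu$ be as in Lemma \ref{lem:trunc}.

(i) {\it Regularity}. We have $M_2(\bar\mu)\leq V$ and $R\|m_{\bar\mu}\|\leq R\int(\|x\|-R)_+d\mu\leq V/4$. So $\bar\mu$ is regular. Let $\bar\mu_N$ be the empirical measure of $N\geq n$ samples from $\bar\mu$. Since $R^2\leq\log N\leq\sqrt N$, we have $\E R\|m_{\bar\mu_N}-m_{\bar\mu}\|\leq1$. Changing one sample changes $R\|m_{\bar\mu_N}-m_{\bar\mu}\|$ and $M_2(\bar\mu_N)$ by at most $2R^2/N$. By the bounded differences inequality \cite{BLM}, $\bar\mu_N$ fails to be regular with probability at most
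\[
\delta_N=2\exp\big(-N/(2\log^2N)\big).
\]
Moreover $R^2\sum_{N\geq n}\delta_N\leq\sum_{N\geq n}\delta_N\log N\leq C/n$. The same statements hold for $\bar\nu$.

(ii) {\it Telescoping}. Fix a regular measure $\zeta$ and put $g_N=\E G(\bar\mu_N,\zeta)$. Let $N>n$. Each leave-one-out measure of $\bar\mu_N$ has the law of $\bar\mu_{N-1}$. Use Proposition \ref{prop:remove} when $\bar\mu_N$ is regular, and $|G|\leq R^2$ otherwise. This gives
\[
g_N-g_{N-1}\leq\frac{2e^{9v}}{(N-1)^2}\int e^{\|x\|^2}d(\bar\mu+\zeta)+2R^2\delta_N .
\]
By Lemma \ref{lem:consistent}, $g_N\to G(\bar\mu,\zeta)$. Summing over $N>n$, we obtain
\[
G(\bar\mu,\zeta)-\E G(\bar\mu_n,\zeta)\leq\frac{4e^{9v}}n\int e^{\|x\|^2}d(\bar\mu+\zeta)+\frac Cn .
\]
Apply this conditionally with $\zeta=\bar\nu_n$, on the event that $\bar\nu_n$ is regular. The complementary event contributes at most $2R^2\delta_n$. Apply it once more, with the two arguments exchanged, to $G(\bar\mu,\bar\nu)-\E G(\bar\mu,\bar\nu_n)$. Adding the two bounds gives
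\[
B_n(\bar\mu,\bar\nu)\leq\frac{8e^{9v}}n\int e^{\|x\|^2}d(\bar\mu+\bar\nu)+\frac Cn .
\]

(iii) {\it Conclusion}. With $z=e^{\|x\|^2}/n$, we have
\[
\frac{e^{\|\tau x\|^2}}n\leq\min\{1,z\}\leq2\log(1+z),\qquad(\|x\|^2-R^2)_+\leq\log(1+2e^{9v}z)\leq2e^{9v}\log(1+z).
\]
Lemma \ref{lem:trunc} now yields $B_n(\mu,\nu)\leq Ce^{9V}[\Lambda_n(\mu)+\Lambda_n(\nu)]$. This proves \eqref{eq:bias}.

(iv) {\it Variance}. Here the means are arbitrary. As in \cite{dBL,MNW}, we use the Efron--Stein inequality \cite{BLM}. By Lemma \ref{lem:push}, $G_n=G(\mu_n,\nu_n)$ is the maximum of $\av_{ij}Q_{ij}(\la X_i,Y_j\ra-\log Q_{ij})$ over matrices with unit row and column averages. Let $Q$ be optimal and put $Z_i=\av_jQ_{ij}Y_j$, so that $\sum_i\|Z_i\|^4\leq\sum_j\|Y_j\|^4$. Let $G_n^{(i)}$ be the value after $X_i$ is replaced by an independent copy $X_i'$. Keeping the same $Q$ shows that $G_n-G_n^{(i)}\leq\la X_i-X_i',Z_i\ra/n$. Thus
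\[
\sum_i\E(G_n-G_n^{(i)})_+^2\leq\frac1{2n^2}\sum_i\E\big[\|X_i-X_i'\|^4+\|Z_i\|^4\big]\leq\frac Cn[M_4(\mu)+M_4(\nu)].
\]
The same bound holds for the $Y_j$, and $\Var(G_n)$ is at most the sum of the two. Since $\Var M_2(\mu_n)\leq M_4(\mu)/n$, and likewise for $\nu$, \eqref{eq:var} follows from \eqref{eq:G}.
\end{proof}

\section{Central limit theorems and Gaussian measures}

In this section we prove Theorem \ref{thm:clt}(1), Theorem \ref{thm:gauss} and Eq.~\eqref{eq:small}. By \eqref{eq:Dlower}, $D_n+P_{\cdot\cdot}-1$ is nonnegative with mean $B_n$, so $\E|D_n|\leq B_n+\E|P_{\cdot\cdot}-1|$. In view of \eqref{eq:expansion}, the CLT holds whenever
\begin{equation}
\label{eq:criterion}
f\in L^2(\mu),\qquad g\in L^2(\nu),\qquad\sqrt nB_n\to0,\qquad\sqrt n\,\E|P_{\cdot\cdot}-1|\to0 .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:clt}(1)}]
Translations change the potentials by affine functions, so we may assume that $\mu,\nu$ are centered. Jensen's inequality gives $\varphi(x)=\log\int e^{\la x,y\ra-\psi(y)}d\nu(y)\geq-\int\psi\,d\nu$. Likewise $\psi\geq-\int\varphi\,d\mu$. Inserting the second bound in the formula for $\varphi$ gives
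\[
\varphi(x)\leq\int\varphi\,d\mu+\|x\|^2+\log\int e^{\|y\|^2/4}d\nu(y),
\]
and the last integral is finite. Hence $f\in L^2(\mu)$, and similarly $g\in L^2(\nu)$. The two lower bounds also give $\log p(x,y)\leq\la x,y\ra+V$. Therefore
\[
\pi(p>n)\leq\mu(\|x\|^2>\log n-V)+\nu(\|y\|^2>\log n-V)=o(n^{-1/2}).
\]
For a kernel $k$, let $\Pi k=k-\int k\,d\mu-\int k\,d\nu+\iint k\,d\mu d\nu$. Then $p-1=\Pi(p1_{p\leq n})+\Pi(p1_{p>n})$. For $k\in L^2(\mu\otimes\nu)$, the $n^2$ variables $\Pi k(X_i,Y_j)$ are orthogonal, with second moments at most $\|k\|_2^2$. It follows that
\[
\E|P_{\cdot\cdot}-1|\leq\frac1{\sqrt n}\Big(\int\frac pn1_{p\leq n}\,d\pi\Big)^{1/2}+4\pi(p>n)=o(n^{-1/2}),
\]
by dominated convergence. Finally, $Z=e^{\|X\|^2}$ satisfies $\bP(Z>t)=o(t^{-1/2})$, so that
\[
\sqrt n\,\Lambda_n(\mu)=\int_0^\infty\sqrt{ns}\;\bP(Z>ns)\frac{ds}{\sqrt s(1+s)}\to0 .
\]
The same holds for $\nu$. Theorem \ref{thm:bias} gives $\sqrt nB_n\to0$, which completes \eqref{eq:criterion}.
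\end{proof}

When $p$ is square integrable, the whole matrix $(P_{ij})$ can be corrected at once. We use the rounding scheme of Altschuler, Weed and Rigollet \cite{AWR}. The relevance of the norm $\|p\|_2$ in $L^2(\mu\otimes\nu)$ to sample complexity was shown by Stromme \cite{Stromme}.

\begin{proposition}
\label{prop:round}
Suppose that $\|p\|_2<\infty$ and $\log p(x,y)\geq-A(x)-A(y)$, where $A\geq0$. Put $\delta=2\|p\|_2/\sqrt n$. Then for every $a\geq0$,
\[
B_n\leq2\delta^2+2e^{a/2}\delta^{5/4}+\delta\big[\|(A-a)_+\|_{L^2(\mu)}+\|(A-a)_+\|_{L^2(\nu)}\big].
\]
\end{proposition}
\begin{proof}
Let $\Delta=[\av_i(P_{i\cdot}-1)^2]^{1/2}+[\av_j(P_{\cdot j}-1)^2]^{1/2}$, so that $\E\Delta^2\leq\delta^2$. Put $s_i=\min\{1,1/P_{i\cdot}\}$ and $t_j=\min\{1,1/P_{\cdot j}\}$. The matrix $(s_it_jP_{ij})$ has row averages $1-d_i$ and column averages $1-d'_j$, with $d_i,d_j'\geq0$ and $\av_id_i=\av_jd_j'=:\bar d$. Thus
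\[
Q_{ij}=s_it_jP_{ij}+E_{ij},\qquad E_{ij}=d_id_j'/\bar d,
\]
has unit row and column averages. If $\bar d=0$, we take $E=0$. Next,
\[
d_i=(1-P_{i\cdot})_++\av_js_iP_{ij}(1-t_j),\qquad P_{\cdot j}(1-t_j)^2\leq(P_{\cdot j}-1)^2 .
\]
Since $s_iP_{i\cdot}\leq1$, the Cauchy--Schwarz inequality gives $\av_id_i^2\leq\Delta^2$. In particular $\bar d\leq\Delta$. The same holds for $d'$.

Let $H(u)=u\log u-u+1$. Then $H(u)\leq(u-1)^2$ and $H(u)\leq(u-1)\log u$. Use the first bound where $Q_{ij}\leq P_{ij}$ and the second elsewhere. Since $\av_{ij}P_{ij}(1-s_it_j)^2\leq2\Delta^2$, we obtain
\[
D_n+P_{\cdot\cdot}-1\leq\av_{ij}P_{ij}H(Q_{ij}/P_{ij})\leq2\Delta^2+\av_{ij}E_{ij}\log(1+E_{ij}/P_{ij}).
\]
We have $E_{ij}/P_{ij}\leq u_iu_j'$, where $u_i=d_ie^{A(X_i)}\bar d^{-1/2}$ and $u'_j=d'_je^{A(Y_j)}\bar d^{-1/2}$. The last average is therefore at most $\av_id_i\log(1+u_i)+\av_jd'_j\log(1+u'_j)$. Since $\log(1+u)\leq\sqrt u$,
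\[
\log(1+u_i)\leq(A(X_i)-a)_++e^{a/2}d_i^{1/2}\bar d^{-1/4}.
\]
Using $\av_id_i^{3/2}\leq\bar d^{1/2}\Delta$, we get
\[
\av_id_i\log(1+u_i)\leq\Delta\|(A-a)_+\|_{L^2(\mu_n)}+e^{a/2}\Delta^{5/4}.
\]
Add the corresponding bound for $d'$, take expectations, and apply H\"older's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gauss}}]
By \cite[Theorem 3]{Minh1}, the potentials are, up to additive constants,
\begin{align*}
f(x)&=\la x-m_0,(I-L_{01})(x-m_0)\ra+2\la x-m_0,m_0-m_1\ra,\\
g(y)&=\la y-m_1,(I-L_{10})(y-m_1)\ra+2\la y-m_1,m_1-m_0\ra.
\end{align*}
Their variances add up to the stated expression. Also $\log p(x,y)\geq-A(x)-A(y)$, with $A$ a multiple of $1+\|x\|^2$. By the same theorem, $\pi$ is Gaussian with cross-covariance operator $C_0^{1/2}WC_1^{1/2}$, where, for $\ep=2$,
\[
W=2\big[I+(I+4C_0^{1/2}C_1C_0^{1/2})^{1/2}\big]^{-1}C_0^{1/2}C_1^{1/2}.
\]
The operator $W$ is trace class, and its singular values satisfy $\theta_k<1$. Complete its left and right singular vectors to orthonormal bases $(u_k)$ and $(u'_k)$. Then $\pi$ is the law of
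\[
\Big(m_0+\sum_kZ_kC_0^{1/2}u_k,\ \ m_1+\sum_kZ'_kC_1^{1/2}u'_k\Big).
\]
Here the $Z_k,Z'_k$ are standard normal variables, independent except that the $k$th singular pair has correlation $\theta_k$. Setting all correlations to zero gives $\mu\otimes\nu$. The likelihood ratio of one correlated pair to an independent pair has second moment $(1-\theta_k^2)^{-1}$. Second moments of likelihood ratios do not increase under measurable maps, so $\|p\|_2^2\leq\prod_k(1-\theta_k^2)^{-1}<\infty$.

Letting $n\to\infty$ and then $a\to\infty$ in Proposition \ref{prop:round} gives $\sqrt nB_n\to0$. By orthogonality, $\E|P_{\cdot\cdot}-1|\leq\|p\|_2/n$. Hence \eqref{eq:criterion} holds.
\end{proof}

\begin{lemma}
\label{lem:chi}
If $\mu,\nu$ are supported in $\{\|x\|\leq R\}$, then $\log p\geq-4R^2$ and $\|p\|_2^2\leq e^{R^2}$.
\end{lemma}
\begin{proof}
The function $\psi(y)=\log\int e^{\la x,y\ra-\varphi(x)}d\mu(x)$ is $R$-Lipschitz, so $\log p(x,\cdot)$ oscillates by at most $4R^2$ on the ball. Since $\int p(x,\cdot)d\nu=1$, this gives $|\log p|\leq4R^2$. Let $\gamma=p\,\pi/\|p\|_2^2$, a probability measure with marginals $\gamma_1,\gamma_2$. The potentials cancel in
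\[
\int\log p\,d\gamma-\iint\log p\,d\gamma_1d\gamma_2=\int\la x-m_{\gamma_1},y-m_{\gamma_2}\ra d\gamma\leq R^2 .
\]
For $\mu$-almost every $x$, the Gibbs variational principle gives $\int\log p(x,\cdot)d\gamma_2\leq\KL(\gamma_2\|\nu)\leq\KL(\gamma\|\pi)$. Therefore $\log\|p\|_2^2=\int\log p\,d\gamma-\KL(\gamma\|\pi)\leq R^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Eq.~\eqref{eq:small}}]
If $n\geq e^{R^2}$, use Lemma \ref{lem:chi} and Proposition \ref{prop:round} with $A=2R^2$ and $a=0$. They give $B_n(\bar\mu,\bar\nu)\leq C(1+R^2)e^{R^2/2}/\sqrt n$. For smaller $n$, the same bound follows from $|G|\leq R^2$. Now apply Lemma \ref{lem:trunc}.
\end{proof}

\section{Minimax lower bounds}

In this section we prove Theorem \ref{thm:minimax} and complete the proof of Theorem \ref{thm:small}. Let $(e_j)$ be an orthonormal sequence in $\H$. A {\it cluster measure} is a measure in $\Pcal_2(\H)$ of the form
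\[
\Big(1-\sum_jw_j\Big)\delta_0+\sum_j\frac{w_j}2\big(\delta_{r_je_j}+\delta_{-r_je_j}\big).
\]
We say that cluster $j$ has radius $r_j>0$ and mass $w_j\geq0$. Such a measure is centered. Let $\Xi:(0,1]\to[0,\infty)$ be a nonincreasing function whose law under Lebesgue measure is that of $\xi$. If cluster $j$ has radius $\Xi(ju)$, and $w_1+\dots+w_j\leq ju$ for every $j$, then the measure belongs to $\Pcal(\xi)$.

The next lemma shows that $G$ contains a weighted support size functional. Lower bounds for support size estimation are due to Valiant and Valiant \cite{VV} and Wu and Yang \cite{WY}, and we follow the moment matching method of \cite{WY}. A related reduction for the exact Wasserstein distance appears in \cite{NWR}.

\begin{lemma}
\label{lem:support}
Let $\mu,\nu$ be cluster measures on the same finitely many clusters. Assume that all masses of $\nu$ equal $u$, with total less than $1$, and that $\ell_j=r_j^2+\log u\geq0$. Assume that each mass $w_j$ of $\mu$ is either $0$ or at least $u$. Then, with $J=\{j:w_j>0\}$,
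\[
\Big|G(\mu,\nu)-u\sum_{j\in J}\ell_j\Big|\leq2\sum_jw_j .
\]
\end{lemma}
\begin{proof}
Let $\chi=\ell_j$ on cluster $j\in J$ and $\chi=0$ elsewhere. Distinct atoms satisfy $\la x,y\ra\leq0$. By the Gibbs variational principle,
\[
G(\mu,\nu)\leq\int\chi\,d\nu+\log\iint e^{\la x,y\ra-\chi(y)}d\mu d\nu\leq u\sum_{j\in J}\ell_j+\log\Big(1+\frac12\sum_jw_j\Big).
\]
For the other direction, match each atom of $\nu$ in a cluster $j\in J$ entirely with itself. This uses mass $s=u|J|\leq\sum_jw_j$, and has density $2/w_j\leq2/u$ with respect to $\mu\otimes\nu$. Couple the two remainders independently. This second part is disjoint from the first and has density at most $1/(1-s)$. By symmetry it contributes nothing to $\int\la x,y\ra d\gamma$. Hence
\[
G(\mu,\nu)\geq u\sum_{j\in J}\Big(r_j^2-\log\frac2u\Big)-(1-s)\log\frac1{1-s}\geq u\sum_{j\in J}\ell_j-2s.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:minimax}}]
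The upper bound for $\Rcal_n$ follows from Theorem \ref{thm:bias}. For $\Rcal_n^{\Srm}$, estimate $\OT^\ep(\mu,\mu)$ from two disjoint halves of the first sample, and likewise for $\nu$. Then use $\Lambda_{\lfloor n/2\rfloor}\leq3\Lambda_n$.

For the lower bounds, let $F$ be either $\OT^2$ or $\Srm^2$. Then $F(\mu,\nu)-F(\mu,\delta_0)$ equals $-2G(\mu,\nu)$ plus a function of $\nu$ alone. It therefore suffices to fix a known $\nu\in\Pcal(\xi)$ and bound from below the maximal risk $\varrho$, over $\mu\in\Pcal(\xi)$, of any possibly randomized estimator of $G(\mu,\nu)$.

(i) {\it Two priors}. Put $L=\lceil20\log n\rceil$ and $v=1/(500nL)$. For $j\geq1$ with $20jv\leq1$, let
\[
r_j=\Xi(20jv),\qquad\ell_j=r_j^2+\log(v/2).
\]
Keep the indices $j=1,\dots,K$ for which $\ell_j\geq2560$. Then $K\leq25nL$. Let $S=\frac v2\sum_{j\leq K}\ell_j$. Comparing the sum with an integral, and using $\int_0^{20v}\Xi^2\leq(20v\E\xi^4)^{1/2}$, we obtain
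\begin{equation}
\label{eq:S}
40S\geq\E\big(\xi^2-\log(2/v)-2560\big)_+-(20v\E\xi^4)^{1/2}.
\end{equation}
We show that $\varrho\geq S/50$ whenever $S\geq8(v\E\xi^4)^{1/2}$. Together with \eqref{eq:S}, this gives \eqref{eq:minimax}.

Let $\nu$ be the cluster measure with radii $r_1,\dots,r_K$ and masses $v/2$. Let $U^{(0)},U^{(1)}$ be the variables of Lemma \ref{lem:moments}, and put $q_i=\bP(U^{(i)}\neq0)$. Under prior $i\in\{0,1\}$, draw $U_1,\dots,U_K$ independently with the law of $U^{(i)}$. Put $Z=1+v\sum_jU_j$, and let $\mu_U$ be the cluster measure with masses $w_j=vU_j/Z$.

(ii) {\it Separation}. The averages $\frac1k\sum_{j\leq k}U_j$ form a nonnegative reverse martingale with mean $1$. By Doob's inequality, they are all at most $20$ with probability at least $0.95$. On this event $\mu_U\in\Pcal(\xi)$ and $Z\leq2$. Lemma \ref{lem:support} then applies with $u=v/2$ and gives
\[
|G(\mu_U,\nu)-\Sigma|\leq40Kv\leq\frac S{32},\qquad\text{where }\Sigma=\frac v2\sum_j\ell_j1_{\{U_j\neq0\}}.
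\]
We have $\E\Sigma=q_iS$ and $\Var(\Sigma)\leq\frac{v^2}{16}\sum_jr_j^4\leq v\E\xi^4/320$. By Chebyshev's inequality, $|\Sigma-q_iS|\leq S/32$ with probability at least $0.95$. Under prior $i$, therefore, with probability at least $0.9$,
\begin{equation}
\label{eq:separated}
\mu_U\in\Pcal(\xi)\quad\text{and}\quad|G(\mu_U,\nu)-q_iS|\leq S/16 .
\end{equation}

(iii) {\it Indistinguishability}. Observe a Poisson process with intensity $4nZ\mu_U$. The count at the origin and the signs within the clusters carry no information about $U$. The count in cluster $j$ is Poisson with mean $4nvU_j\leq44nvL^2\leq L/(4e)$, independently over $j$. By Lemma \ref{lem:poisson}, the laws of the process under the two priors are within total variation distance $K2^{-L}\leq0.05$.

Since $Z\geq1$, the process has at least $n$ points with probability at least $0.96$. Given $U$ and this event, $n$ of its points chosen at random form an independent sample from $\mu_U$. Apply the estimator to them, and decide for prior $1$ when the result exceeds $(q_0+q_1)S/2$. Recall that $q_1-q_0\geq1/4$. By \eqref{eq:separated} and Markov's inequality, each error probability is at most $0.14+16\varrho/S$. Their sum is at least $0.95$, so $\varrho\geq S/50$.

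(iv) {\it The parametric term}. Choose $r>0$ with $t_0=\frac12\bP(\xi>r)>0$. Let $\mu_t$ have a single cluster, of radius $r$ and mass $t\in(0,t_0]$, and now take $\nu=\mu_{t_0}$. Then $G(\mu_t,\nu)\leq tr^2$. On the other hand $G(\nu,\nu)>0$, because the optimal density is not constant. So there is $t_1\in(0,t_0)$ with $G(\mu_{t_1},\nu)<G(\mu_{t_0},\nu)$. Divide $[t_1,t_0]$ into $\lceil\sqrt n\rceil$ equal intervals. The endpoints $t,t'$ of one of them satisfy $|G(\mu_t,\nu)-G(\mu_{t'},\nu)|\gtrsim n^{-1/2}$, while $n\,\KL(\mu_t\|\mu_{t'})\lesssim1$. Le Cam's two-point bound \cite[Theorem 2.2]{Tsybakov} gives $\varrho\gtrsim n^{-1/2}$. A convex combination of this bound and \eqref{eq:minimax} gives the lower bound in \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:small}}]
Eq.~\eqref{eq:small} was proved above. For $R<\rho$ we have $e^{R^2/\ep_n}/\sqrt n\to0$. Hence \eqref{eq:small} and \eqref{eq:var} give $\limsup\Ecal_n(\xi)\leq4\E(\xi^2-R^2)_+$, and we let $R\uparrow\rho$. The lower bound follows from \eqref{eq:minimax}, since $\frac{\ep_n}2\log(Cn\log n)\to\rho^2$.
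\end{proof}

\section{Lower bounds for the plug-in estimator}

In this section we prove Theorem \ref{thm:plugin}, Theorem \ref{thm:clt}(2) and Corollary \ref{cor:phase}.

\begin{lemma}
\label{lem:clusterbias}
Let $\mu$ be a cluster measure. Then $B_n(\mu,\mu)\geq\sum_jw_j\beta_j$, where the numbers $\beta_j\geq0$ satisfy the following.
\begin{enumerate}
\item If $w_j=8e^{-r_j^2}$ and $4\leq r_j^2\leq\log n$, then $\beta_j\geq c\,e^{r_j^2}/n$.
\item If $w_j=1/n$, then $\beta_j\geq\frac14(r_j^2-\log n-5)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By uniqueness, the optimal plan is invariant under $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$. Thus $p(x,y)=\alpha(x)\alpha(y)e^{\la x,y\ra}$ with $\alpha$ even. Symmetrizing and using $\cosh\geq1$ gives $1=\iint p\,d\mu d\mu\geq(\int\alpha\,d\mu)^2$.

Fix an atom $x$ of cluster $j$, and put $\omega=w_j/2$. The conditional probability under $\pi$ that $x$ is matched with itself is $\theta=\omega\alpha(x)^2e^{r_j^2}\leq1$. Since $\la x,y\ra\leq0$ for all other atoms $y$,
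\begin{equation}
\label{eq:leak}
1-\theta\leq\alpha(x)\int\alpha\,d\mu\leq(\omega e^{r_j^2})^{-1/2}.
\end{equation}
Let $h(t)=t-1-\log t$, which is convex and nonnegative. By \eqref{eq:Dlower} and $\E P_{1\cdot}=1$, we have $B_n\geq\E h(P_{1\cdot})$. So we may take $\beta_j=\E[h(P_{1\cdot})\mid X_1=x]$. Let $N\sim\mathrm{Bin}(n,\omega)$ be the number of $Y_k$ equal to $x$. Jensen's inequality, conditionally on $N$, gives
\[
\beta_j\geq\E\,h\Big(1+\frac{\theta-\omega}{1-\omega}\Big(\frac N{n\omega}-1\Big)\Big).
\]
In case 1, we have $\theta\geq1/2$ by \eqref{eq:leak}, $\omega\leq1/4$ and $n\omega\geq4$. Comparing second and fourth moments gives $\E(n\omega-N)_+=\frac12\E|N-n\omega|\geq c\sqrt{n\omega}$. Since $h(t)\geq\frac12(1-t)_+^2$, we get $\beta_j\geq c/(n\omega)$.

In case 2, $\bP(N=0)\geq1/2$. On this event, the argument of $h$ is $(1-\theta)/(1-\omega)\leq2(2ne^{-r_j^2})^{1/2}$. The claim follows from $h(t)\geq-1-\log t$.
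\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:plugin}}]
The upper bound follows from Theorem \ref{thm:bias}. For the lower bound we use two measures in $\Pcal(\xi)$. The first has a cluster of mass $1/n$ at each nonzero radius $\Xi(j/n)$, $1\leq j<n$. Lemma \ref{lem:clusterbias}(2) gives
\[
B_n\geq\frac14\int_{1/n}^1(\Xi(u)^2-\log n-5)_+du\geq\frac14\E(\xi^2-\log n-5)_+-\frac14\Big(\frac{\E\xi^4}n\Big)^{1/2}.
\]
For the second, let $s_k=\bP(\lfloor\min\{\xi^2,\log n\}\rfloor=k)$. For each integer $4\leq k\leq\log n$, take $\lfloor s_ke^k/8\rfloor$ clusters of radius $\sqrt k$ and mass $8e^{-k}$. Lemma \ref{lem:clusterbias}(1) gives
\[
B_n\geq c\sum_{4\leq k\leq\log n}\frac{s_ke^k-8}n\geq c\,\E\min\{1,e^{\xi^2}/n\}-\frac{C\log n}n .
\]
Now $\log(1+e^s/n)\leq(s-\log n-5)_++6\min\{1,e^s/n\}$ for all $s$. Since the error is at least the bias, we conclude that $\Lambda_n(\xi)\lesssim\Ecal_n(\xi)+n^{-1/2}$. Finally, $n^{-1/2}\lesssim\Rcal_n(\xi)\leq\Ecal_n(\xi)$ by Theorem \ref{thm:minimax}.
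\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:clt}(2)}]
There are $\delta\in(0,1)$ and $r_k\uparrow\infty$ with $\bP(\xi>r_k)\geq\delta e^{-r_k^2/2}$. Passing to a subsequence, assume that $\delta e^{r_1^2/2}\geq16$ and $e^{-r_{k+1}^2/2}\leq\frac12e^{-r_k^2/2}$. For each $k$, let $\mu$ have $\lfloor\delta e^{r_k^2/2}/16\rfloor$ clusters of radius $r_k$ and mass $8e^{-r_k^2}$. The total mass at radius $r_k$ lies between $\frac\delta4e^{-r_k^2/2}$ and $\frac\delta2e^{-r_k^2/2}$. Hence $\mu\in\Pcal(\xi)$, and all moments of $\mu$ are finite.

Along $n_k=\lceil e^{r_k^2}\rceil$, Lemma \ref{lem:clusterbias}(1) gives $\sqrt{n_k}\,B_{n_k}(\mu,\mu)\geq c\delta$. By \eqref{eq:var}, the variables $\sqrt n(T_n-T)$ have bounded variances. If they converge in law, their means are therefore bounded. They are then uniformly integrable, and the limit has mean at least $2c\delta>0$.
\end{proof}

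\begin{proof}[\textbf{Proof of Corollary \ref{cor:phase}}]
For general $\ep$, put $s=\frac\ep2\log n$ and $\Psi(u)=\bP(\xi^2>u)$. Then
\[
\E(\xi^2-s)_+=\int_s^\infty\Psi(u)du,\qquad\Lambda_n(\xi)\asymp\frac1n+\int_0^s\Psi(u)e^{-2(s-u)/\ep}du+\int_s^\infty\Psi(u)du.
\]
In case 1, the last integral is of order $n^{-\ep/(2\sigma^2)}$. The middle one has the same order if $\ep<2\sigma^2$, and is $O(n^{-1}\log n)$ otherwise. In cases 2 and 3, $e^{u/\ep}\Psi(u)$ eventually increases to infinity. The first two terms are then $O(\Psi(s))$, and the last integral dominates. It is of order $s^{1-\eta/2}e^{-s^{\eta/2}}$ and $s^{1-\kappa/2}$, respectively. These two orders do not change when $s$ is increased by $O(\log\log n)$. The claims now follow from Theorems \ref{thm:plugin} and \ref{thm:minimax}.
\end{proof}

\section{Miscellaneous Technical Results}

The lemmas in this section are standard. We include their short proofs.

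\begin{lemma}
\label{lem:push}
Let $\mu,\nu\in\Pcal_2(\H)$ be the images of probability measures $\lambda,\lambda'$ under measurable maps $\Phi,\Phi'$. Then
\[
G(\mu,\nu)=\max_{\gamma\in\Joint(\lambda,\lambda')}\Big\{\int\la\Phi(z),\Phi'(z')\ra d\gamma-\KL(\gamma\|\lambda\otimes\lambda')\Big\}.
\]
\end{lemma}
\begin{proof}
Pushing $\gamma$ forward preserves the integral and does not increase the divergence. Conversely, a coupling density $q$ for $(\mu,\nu)$ lifts to the coupling density $q(\Phi(z),\Phi'(z'))$, which has the same value.
\end{proof}

\begin{lemma}
\label{lem:consistent}
If $\mu,\zeta$ are supported in $\{\|x\|\leq R\}$, then $\E G(\mu_N,\zeta)\to G(\mu,\zeta)$ as $N\to\infty$.
\end{lemma}
\begin{proof}
We use the gluing argument of \cite{EN}. Let $(X,Y)$ be optimal for $G(\mu,\zeta)$. Let $(X,X')$ be optimal for the $1$-Wasserstein distance $W_1(\mu,\mu')$, with $X'$ and $Y$ independent given $X$. The mutual information of $(X',Y)$ is at most that of $(X,Y)$, so $G(\mu',\zeta)\geq G(\mu,\zeta)-RW_1(\mu,\mu')$. By symmetry, $G(\cdot,\zeta)$ is $R$-Lipschitz for $W_1$. Empirical measures on a separable metric space converge weakly almost surely. The ball being bounded, $\E W_1(\mu_N,\mu)\to0$.
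\end{proof}

The last two lemmas are variants of those in \cite{WY}.

\begin{lemma}
\label{lem:moments}
For each integer $L\geq1$, there are random variables $U^{(0)},U^{(1)}$ with values in $\{0\}\cup[1,11L^2]$, with mean $1$ and equal moments up to order $L$, such that $\bP(U^{(1)}\neq0)-\bP(U^{(0)}\neq0)\geq1/4$.
\end{lemma}
\begin{proof}
Suppose that a polynomial $P$ of degree at most $L$ satisfies $|P(t)-1/t|\leq1/8$ on $[1,11L^2]$. Markov's polynomial inequality gives $|P'|\leq\frac98\cdot\frac{2L^2}{10L^2}<\frac14$ on this interval. This contradicts $P(1)-P(2)\geq1/4$. By the Hahn--Banach theorem, there is a signed measure on $[1,11L^2]$ of total variation $2$ that annihilates these polynomials and integrates $1/t$ to at least $1/4$. Its positive and negative parts $\lambda_1,\lambda_0$ are probability measures. Give $U^{(i)}$ the law $t^{-1}\lambda_i(dt)$, with the remaining mass at $0$.
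\end{proof}

\begin{lemma}
\label{lem:poisson}
Let $Z_0,Z_1$ take values in $[0,L/(4e)]$ and have equal moments up to order $L$. Then the Poisson mixtures with random means $Z_0$ and $Z_1$ are within total variation distance $2^{-L}$.
\end{lemma}
\begin{proof}
Expand $e^{-z}z^k/k!=\sum_{i\geq0}(-1)^iz^{k+i}/(k!\,i!)$. The terms with $k+i\leq L$ have the same expectation under both laws. With $M=L/(4e)$, the distance is therefore at most $\sum_{l>L}(2M)^l/l!\leq\sum_{l>L}(2eM/l)^l\leq2^{-L}$.
\end{proof}

\end{document}
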